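\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Low-temperature Slowdown of Oversampled Matsubara Mode\\ Path Integral Molecular Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsubara mode path integral molecular dynamics (PIMD) samples an imaginary-time loop with $N$ Fourier modes, whose potential energy is evaluated at $D$ nodes. When the potential is within $M_1$ of a strongly convex function, Ye and Zhou proved a convergence rate that is uniform in $N$ but decays like $e^{-4\beta M_1}$ in the inverse temperature $\beta$. One might expect this loss to disappear when $N$ grows in proportion to $\beta$. We show that it does not when the quadrature is oversampled, $N<D<\infty$. First, at any prescribed resolution $N/\beta$, we construct one-dimensional potentials with large $M_1$, and grids commensurate with the highest mode, for which the rate is at most $e^{-(2-\delta)\beta M_1}$. Thus the constant $4$ can be lowered to $2$ and no further. Second, at any prescribed grid spacing $\beta/D$ and for any $p$, we construct a single-well potential in a large fixed dimension whose truncated loop measure splits into two symmetric phases, and whose rate is $O(\beta^{-p})$. This holds for odd $N$ whenever $N/D$ stays in a prescribed compact subset of $(0,1)$. Both results apply to the overdamped and the underdamped dynamics.
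\end{abstract}

\noindent\textbf{AMS subject classifications:} 60J60, 81S40, 82B26.\\
\textbf{Key words:} path integral molecular dynamics, Matsubara modes, metastability, spurious phase transition, four functions theorem.

\section{Introduction}

Path integral molecular dynamics (PIMD) computes quantum thermal averages by running a Langevin dynamics on loops of length $\beta$, the inverse temperature. The standard PIMD replaces the loop by a ring of $N$ beads. The Matsubara mode PIMD keeps its lowest $N$ Fourier modes and integrates the potential with $D$ equispaced nodes. The accuracy of these two kinds of discretization has long been compared \cite{Coalson,CGC}, while the study of their ergodicity is more recent. Convergence rates independent of $N$ were obtained for quadratic potentials in \cite{LLZ}, and for preconditioned Hamiltonian Monte Carlo in \cite{BE}. Ye and Zhou \cite{YZ} treated the preconditioned Langevin dynamics for both discretizations, with a potential that differs from a strongly convex one by at most $M_1$. Their rates are proportional to $e^{-4\beta M_1}$.

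How far can this factor be improved? For fixed $N$ an exponential loss is the classical Arrhenius law \cite{HKS}. A low-temperature simulation, however, takes $N$ proportional to $\beta$. In that regime $\beta$ is the length of a one-dimensional system, and a loop should be able to cross a barrier one short piece at a time. For the standard PIMD of a particle on the line this is indeed so. At fixed $N/\beta$ the ring is a chain with finite-range interaction, and such chains satisfy a log-Sobolev inequality uniformly in their length \cite{Zeg,MN}. Since the two discretizations have the same continuum limit, it is natural to expect the same of the Matsubara mode PIMD.

In this paper we show that this expectation fails when the quadrature is oversampled, $N<D<\infty$. We find two obstructions.
\begin{enumerate}
\item \textbf{Locking of the highest mode.} If the highest mode is commensurate with the grid, it can be trapped behind a barrier proportional to $\beta$. For every resolution $N/\beta$ and all sufficiently large $M_1$, we give a potential on $\mathbb R$ whose barrier is nearly $2(1-N/D)\beta M_1$ or higher (Theorem~\ref{thm:exp}). Taking $N/D$ small shows that the best constant in the exponent of \cite{YZ} is exactly $2$, even with $N\propto\beta$. A deep quartic double well is also exponentially slow, for odd $N$ and $D=2(N-1)$ (Proposition~\ref{prop:quartic}).
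\item \textbf{Spurious symmetry breaking.} For every grid spacing and every $p$, we give a single-well potential in a large fixed dimension whose truncated loop measure splits into two phases of equal mass. The rate is $O(\beta^{-p})$, and time averages converge slowly even from an equilibrium start (Theorem~\ref{thm:phase}). Here $N$ is odd and $N/D$ is bounded away from $0$ and $1$, but no commensurability is needed.
\end{enumerate}
In both examples the potential is chosen after the resolution, and is then held fixed as $\beta\to\infty$. We are not aware of earlier slow-convergence results for this sampler with $N\propto\beta$. The cases $D=N$ and $D=\infty$ are not covered.

The first construction rests on a discrete version of Szeg\H{o}'s extremal problem \cite{GS}. It is related to the periodicity of finitely valued processes with a gap in their spectrum \cite{BSW}. The second exploits a fact familiar in renormalization theory, that a sharp Fourier cutoff generates nonlocal interactions \cite{Morris}. In our example these behave like the inverse-square ferromagnet, whose phase transition was proved by Fr\"ohlich and Spencer \cite{FS}. Our effective interaction is a determinant and involves many bodies. We handle it by combining the four functions theorem \cite{AD} with an adaptation of the multiscale argument of Duminil-Copin, Garban and Tassion \cite{DGT}.

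Section~\ref{sec:setup} defines the dynamics and their optimal rates. Section~\ref{sec:main} presents the examples, and the appendices prove two lemmas used in the second one.

\section{Convergence rates of the Matsubara mode PIMD}\label{sec:setup}

\subsection{Formulation of the dynamics}

We use the setting of \cite{YZ}. Let $\hat H=\hat p^2/2+V(\hat q)$ on $\mathbb R^d$, fix $a>0$, and put $V^a(q)=V(q)-a|q|^2/2$. The Matsubara modes are $c_0=\beta^{-1/2}$, with $\omega_0=0$, and
\[
c_{2k-1}(\tau)=\sqrt{\tfrac2\beta}\sin\tfrac{2\pi k\tau}{\beta},\qquad
c_{2k}(\tau)=\sqrt{\tfrac2\beta}\cos\tfrac{2\pi k\tau}{\beta},\qquad
\omega_{2k-1}=\omega_{2k}=\tfrac{2\pi k}\beta .
\]
The coordinates $\xi\in\mathbb R^{dN}$ describe the loop $x(\tau)=\sum_{k<N}\xi_kc_k(\tau)$. Its nodal values are $x_j=x(j\beta_D)$, where $\beta_D=\beta/D$ and $j\in\mathbb Z_D$. The target distribution is
\begin{equation}\label{eq:energy}
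\pi_{N,D}\propto e^{-\mathcal E},\qquad
\mathcal E(\xi)=\frac12\sum_{k=0}^{N-1}(\omega_k^2+a)|\xi_k|^2+\beta_D\sum_{j=0}^{D-1}V^a(x_j).
\end{equation}
The overdamped and underdamped Matsubara mode PIMD are, respectively,
\begin{gather}
\dot\xi_k=-\frac{\nabla_{\xi_k}\mathcal E}{\omega_k^2+a}+\sqrt{\frac2{\omega_k^2+a}}\,\dot B_k,\label{eq:over}\\
\dot\xi_k=\eta_k,\qquad
\dot\eta_k=-\frac{\nabla_{\xi_k}\mathcal E}{\omega_k^2+a}-\eta_k+\sqrt{\frac2{\omega_k^2+a}}\,\dot B_k.\label{eq:under}
\end{gather}
The invariant distribution $\mu_{N,D}$ of \eqref{eq:under} is the product of $\pi_{N,D}$ and the centered Gaussian laws of the $\eta_k$ with variances $(\omega_k^2+a)^{-1}$. Given a bound $M_2$ on the Hessian of $V^a$, convergence of \eqref{eq:under} is measured in \cite{YZ} by
\[
W(f)=\Big(\frac{M_2^2}{a^2}+1\Big)\Ent_{\mu_{N,D}}(f)+\sum_{k=0}^{N-1}\int\frac{|\nabla_{\eta_k}f-\nabla_{\xi_k}f|^2+|\nabla_{\eta_k}f|^2}{(\omega_k^2+a)f}\,\d\mu_{N,D},
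\]
where $\Ent_\mu(f)=\int f\log f\,\d\mu-\int f\,\d\mu\,\log\int f\,\d\mu$.

\begin{definition}
The \emph{optimal rates} $\lambda_1^*$ and $\lambda_2^*$ are the largest constants such that
\[
\Ent_{\pi_{N,D}}(P_tf)\le e^{-2\lambda_1^*t}\Ent_{\pi_{N,D}}(f),\qquad W(P_tf)\le e^{-2\lambda_2^*t}W(f)
\]
for all $t\ge0$ and all positive smooth $f$. Here $P_t$ is the semigroup of \eqref{eq:over} in the first inequality and of \eqref{eq:under} in the second.
\end{definition}

Throughout, $K=\lfloor N/2\rfloor$ is the degree of the loop and $\Lambda=2\pi K/\beta$ is its highest frequency. For scalar loops we write $\langle x,u\rangle=\beta^{-1}\int_0^\beta xu\,\d\tau$ and $\|x\|^2=\langle x,x\rangle$. In all our examples $2K<D$, so that $\langle x,u\rangle=D^{-1}\sum_jx_ju_j$.

\subsection{Upper bounds on the rates from a bottleneck}

For a function $g(\xi)$, let $\Gamma(g)=\sum_k|\nabla_{\xi_k}g|^2/(\omega_k^2+a)$. The following form of the usual bottleneck argument treats both dynamics at once.

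\begin{lemma}\label{lem:test}
Let $g:\mathbb R^{dN}\to[0,1]$ be smooth and nonconstant, and suppose that
\[
r(g):=\frac1{\Var_{\pi_{N,D}}(g)}\int\big(\Gamma(g)+\sqrt{\Gamma(g)}\big)\,\d\pi_{N,D}\le1 .
\]
Then $\lambda_1^*\le r(g)$ and $\lambda_2^*\le3r(g)$. Moreover, the stationary solution of \eqref{eq:under} satisfies
\begin{equation}\label{eq:flux}
\E\int_0^t\Big|\frac{\d}{\d t'}g(\xi(t'))\Big|\,\d t'\le t\int\sqrt{\Gamma(g)}\,\d\pi_{N,D}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\xi$, the derivative $\sum_k\eta_k\cdot\nabla_{\xi_k}g$ is a centered Gaussian with variance $\Gamma(g)$. This proves \eqref{eq:flux}.

Write $r=r(g)$ and $\bar g=g-\int g\,\d\pi_{N,D}$. We insert $f=1+\eps\bar g$ in the definition of the rates and let $\eps\to0$, using $\Ent(P_tf)=\frac{\eps^2}2\|P_t\bar g\|_{L^2}^2+O(\eps^3)$. For \eqref{eq:over} this gives $\|P_t\bar g\|_{L^2}\le e^{-\lambda_1^*t}\|\bar g\|_{L^2}$. The spectral theorem and Jensen's inequality give $\|P_t\bar g\|_{L^2}\ge e^{-rt}\|\bar g\|_{L^2}$, so $\lambda_1^*\le r$.

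For \eqref{eq:under}, we drop the gradient term of $W(P_tf)$ and get $\|P_t\bar g\|_{L^2}\le\sqrt{1+2r}\,e^{-\lambda_2^*t}\|\bar g\|_{L^2}$. By \eqref{eq:flux} and $|\bar g|\le1$, we also have $\int\bar g\,P_t\bar g\,\d\mu_{N,D}\ge(1-rt)\|\bar g\|_{L^2}^2$. Taking $t=1/(2r)$ yields $\lambda_2^*\le2r\log(2\sqrt3)\le3r$.
\end{proof}

\section{Slow convergence at fixed resolution}\label{sec:main}

\subsection{Assumptions and summary of the bounds}

The hypotheses of \cite{YZ} are the following.

\begin{assumption}
For some constants $M_1,M_2\ge0$:
\begin{enumerate}
\item[(i)] $V^a=V^c+V^b$, with $V^c$ convex and $|V^b|\le M_1$;
\item[(ii)] $-M_2I_d\preccurlyeq\nabla^2V^a\preccurlyeq M_2I_d$;
\item[(iii)] $N\le D$.
\end{enumerate}
\end{assumption}

It is proved in \cite[Section 3]{YZ} that $\lambda_1^*\ge e^{-4\beta M_1}$ under (i), and that $\lambda_2^*\ge\frac{a^2}{3M_2^2+5a^2}e^{-4\beta M_1}$ under (i)--(iii). The exponential enters only as a log-Sobolev constant for $\pi_{N,D}$. The Holley--Stroock principle \cite{HS} says that adding a function of oscillation $\Omega$ to the energy changes this constant by a factor of at most $e^{\Omega}$. Since $\beta_D\sum_jV^b(x_j)$ has oscillation at most $2\beta M_1$, the same proofs give
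\begin{equation}\label{eq:HS}
\lambda_1^*\ge e^{-2\beta M_1},\qquad\lambda_2^*\ge\frac{a^2}{3M_2^2+5a^2}\,e^{-2\beta M_1}.
\end{equation}
Table~\ref{tab} lists our bounds in the opposite direction. Both examples satisfy (i)--(iii) with $V^c=0$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\toprule
& Theorem~\ref{thm:exp} & Theorem~\ref{thm:phase}\\
\midrule
potential & narrow wells, $d=1$, $M_1$ large & one well, $d$ large\\
grid & $2\lfloor N/2\rfloor=\nu D$, $\nu\in(0,1)$ rational & $N$ odd, $\delta\le N/D\le1-\delta$\\
resolution & $N\le\rho\beta$, any fixed $\rho$ & $\beta_D=h$, any fixed $h$\\
bound on $\lambda_1^*,\lambda_2^*$ & $e^{-(2-2\nu-\delta)\beta M_1}$ & $C\beta^{-p}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the optimal rates. The potentials depend on $a$ and on the displayed parameters $\nu,\rho,h,\delta,p$, but not on $\beta$.}\label{tab}
\end{table}

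\begin{remark}\label{rem:std}
For comparison, consider a Hamiltonian $\sum_i\psi(x_i)+\frac12\sum_{i,j}M_{ij}x_ix_j$ with real spins. Suppose that $\psi$ is convex up to a bounded perturbation with bounded derivative, and that the symmetric matrix $M$ is strictly diagonally dominant and of finite range. Then the Gibbs measure satisfies a log-Sobolev inequality uniformly in the number of sites \cite[Theorem 1.6]{MN}. Listing the beads as $0,1,-1,2,-2,\dots$ puts the standard ring polymer in this form. Its frequencies are at most $2N/\beta$, so at fixed $N/\beta$ the preconditioning changes the log-Sobolev constant by a bounded factor. Hence, for the potential of Theorem~\ref{thm:exp} and fixed $N/\beta$, the rate of the standard PIMD stays bounded below as $\beta\to\infty$.
\end{remark}

\subsection{Optimality of the exponent}

A nonzero trigonometric polynomial of degree $K$ has at most $2K$ zeros. We need a stable form of this fact, with constants that do not deteriorate as $K$ and $D$ grow.

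\begin{lemma}\label{lem:szego}
Let $2K<D$, and let $u(\tau)=\sum_{|k|\le K}\hat u_ke^{2\pi ik\tau/\beta}$ be real. For every $T\subset\mathbb Z_D$ and $w\ge1$,
\begin{equation}\label{eq:szego}
\frac1D\Big(w\sum_{j\in T}u_j^2+\sum_{j\notin T}u_j^2\Big)\ge|\hat u_K|^2\,w^{\frac{|T|-2K}{D-2K}} .
\end{equation}
\end{lemma}

\begin{proof}
Put $z_j=e^{2\pi ij/D}$, and let $w_j=w$ on $T$ and $w_j=1$ elsewhere. For $0\le k<D$, let $E_k$ be the minimum of $D^{-1}\sum_jw_j|P(z_j)|^2$ over monic complex polynomials $P$ of degree $k$. Multiplying $P$ by $z$ shows that $w\ge E_0\ge E_1\ge\cdots\ge E_{D-1}$.

By Gram--Schmidt, $\prod_kE_k$ is the determinant of the Gram matrix of $1,z,\dots,z^{D-1}$. The discrete Fourier transform conjugates this matrix to $\mathrm{diag}(w_j)$. Therefore
\[
w^{|T|}=\prod_{k=0}^{D-1}E_k\le w^{2K}E_{2K}^{D-2K}.
\]
Finally, $z_j^Ku_j$ is the value at $z_j$ of a polynomial with leading term $\hat u_Kz^{2K}$. So the left side of \eqref{eq:szego} is at least $|\hat u_K|^2E_{2K}$.
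\end{proof}

Suppose that all nodes of a loop lie in narrow wells. By Lemma~\ref{lem:szego}, a bounded displacement that changes the top coefficient appreciably can leave only about $2K$ nodes in place. The top coefficient therefore cannot be changed one short piece at a time.

\begin{theorem}\label{thm:exp}
Let $d=1$, let $a,\rho,\delta>0$, and let $\nu\in(0,1)$ be rational. There are a smooth even function $v:\mathbb R\to[-1,1]$, constant outside a compact set, and a number $M_0$ with the following property. For every $M_1\ge M_0$, the potential
\[
V(q)=\frac a2q^2+M_1v\big(q/\sqrt{M_1}\big)
\]
satisfies Assumptions (i) and (ii) with $M_2=\sup|v''|$, and
\[
\max\{\lambda_1^*,\lambda_2^*\}\le\exp\big(-(2-2\nu-\delta)\beta M_1\big)
\]
for all $\beta,N,D$ with $2\lfloor N/2\rfloor=\nu D$ and $N\le\rho\beta$.
\end{theorem}

\begin{proof}
We may assume $\delta<1-\nu$. The hypotheses imply $K\ge1$, $2K<D$, $\beta\ge2/\rho$, and $\Lambda^2+a\le b:=\pi^2\rho^2+a$.

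\medskip\noindent\textbf{1. Construction of the potential}\\[3pt]
The nodal values of $\sin\Lambda\tau$ form the finite symmetric set $\mathcal A=\{\sin(\pi\nu j):j\in\mathbb Z\}$. Let $\sigma$ be the smallest distance between two of its points. Set
\[
R=\frac8{\sigma\sqrt a},\qquad\theta=\min\Big\{\frac R2,\frac\delta{4bR}\Big\},
\]
and choose $0<\eps<\min\{1,R\sigma/2\}$ so small that
\begin{equation}\label{eq:eps}
\frac{\theta^2}4\,\eps^{-\delta/2}>1+\frac{16}a .
\end{equation}
Let $v$ be smooth and even with values in $[-1,1]$, equal to $-1$ where $\mathrm{dist}(q,R\mathcal A)\le\eps/2$ and to $1$ where $\mathrm{dist}(q,R\mathcal A)\ge\eps$.

Write the loop as $x=\sqrt{M_1}\,(R\sin\Lambda\tau+u)$, and let $u_\Lambda$ be the coefficient of $\sin\Lambda\tau$ in $u$. This mode is present for both parities of $N$. Up to an additive constant, $\mathcal E=\beta M_1H(u)$, where
\begin{equation}\label{eq:H}
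H(u)=\frac{\Lambda^2+a}2Ru_\Lambda+\frac{\|u'\|^2+a\|u\|^2}2+\frac1D\sum_j\Big[1+v\big(R\sin(\pi\nu j)+u_j\big)\Big].
\end{equation}

\noindent\textbf{2. Height of the barrier}\\[3pt]
We claim that on the slab $\mathcal B=\{-2\theta\le u_\Lambda\le-\theta\}$,
\begin{equation}\label{eq:barrier}
H(u)\ge2-2\nu-\frac{3\delta}4+\frac a4\|u\|^2 .
\end{equation}
Let $T=\{j:|u_j|<\eps\}$. If $j\notin T$, then either the bracket in \eqref{eq:H} equals $2$, or the node is within $\eps$ of a different point of $R\mathcal A$. In the latter case $|u_j|\ge R\sigma/2=4/\sqrt a$. In both cases the bracket plus $au_j^2/8$ is at least $2$. The first term of \eqref{eq:H} is at least $-bR\theta\ge-\delta/4$, so
\[
H(u)\ge-\frac\delta4+\frac{3a}8\|u\|^2+2\Big(1-\frac{|T|}D\Big).
\]
If $\|u\|^2\ge16/a$, this proves \eqref{eq:barrier}. Otherwise we apply Lemma~\ref{lem:szego} with $w=\eps^{-2}$. The left side of \eqref{eq:szego} is at most $1+16/a$, and $|\hat u_K|\ge\theta/2$. By \eqref{eq:eps} we get $(|T|-2K)/(D-2K)<\delta/4$. Hence $|T|/D\le\nu+\delta/4$, and \eqref{eq:barrier} follows again.

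\medskip\noindent\textbf{3. Bound on the rates}\\[3pt]
Both $1+v$ and $v'$ vanish on $R\mathcal A$, so
\[
H(u)\le\frac{\Lambda^2+a}2Ru_\Lambda+\frac{b+M_2}2\|u\|^2 .
\]
We integrate in coordinates that are orthonormal for $\|\cdot\|$. Pairing $u$ with $-u$ and using $\cosh\ge1$ removes the linear term. For large $M_1$, Chebyshev's inequality and $\beta\ge2/\rho$ then give
\[
\int_{|u_\Lambda|\le\theta}e^{-\beta M_1H}\,\d u\ge\frac12\Big(\frac{2\pi}{\beta M_1(b+M_2)}\Big)^{N/2}.
\]
Together with \eqref{eq:barrier}, this yields
\begin{equation}\label{eq:ratio}
\frac{\pi_{N,D}(\mathcal B)}{\pi_{N,D}(u_\Lambda\ge-\theta)}\le2\Big(\frac{2(b+M_2)}a\Big)^{\rho\beta/2}e^{-(2-2\nu-3\delta/4)\beta M_1}.
\end{equation}
Let $g$ be a smooth increasing function of $u_\Lambda$ with slope at most $2/\theta$, equal to $0$ below $-2\theta$ and to $1$ above $-\theta$. Since $u_\Lambda=\sqrt{2/(\beta M_1)}\,\xi_{2K-1}-R$, we have $\Gamma(g)\le\mathbf 1_{\mathcal B}$ for large $M_1$. Since $V$ is even, $\pi_{N,D}(g=0)\ge\pi_{N,D}(\xi_{2K-1}\le0)=1/2$. Thus $\Var(g)\ge\frac12\pi_{N,D}(u_\Lambda\ge-\theta)$, and $r(g)$ is at most four times the right side of \eqref{eq:ratio}.

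The constants $b$ and $M_2$ do not depend on $M_1$. For large $M_1$ we therefore have $3r(g)\le e^{-(2-2\nu-\delta)\beta M_1}$ for all $\beta\ge2/\rho$, and Lemma~\ref{lem:test} completes the proof.
\end{proof}

Taking $N=\rho\beta\to\infty$ with $\nu$ and $\delta$ small shows that the constant $2$ in \eqref{eq:HS} cannot be lowered. This remains so if one requires $N\ge\rho\beta$ with an arbitrarily large fixed $\rho$, and allows a prefactor that depends on $V$ and on $\nu$.

\subsection{The quartic double well}

The same mechanism operates for a familiar potential, which satisfies (i) but not (ii). The sizes below include $N=2^k+1$, $D=2^{k+1}$.

\begin{proposition}\label{prop:quartic}
Let $d=1$, $a,\rho>0$, and $V(q)=M(q^2-1)^2$. If $M$ is sufficiently large in terms of $a$ and $\rho$, then $\lambda_1^*\le\exp(-2^{-19}M\beta)$ whenever $N=2K+1$, $D=4K$ and $N\le\rho\beta$.
\end{proposition}

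\begin{proof}
The loop $x^*=\sqrt2\sin(\Lambda\tau+\pi/4)$ has nodal values $1,1,-1,-1,\dots$. Put
\[
\Delta^2=\frac1D\sum_j(|x_j|-1)^2,\qquad\mathcal B=\Big\{\frac34\le\langle x,x^*\rangle\le\frac78\Big\}.
\]
We claim that $\Delta^2\ge2^{-17}$ on $\mathcal B$, and may assume $\Delta\le1/4$. Let $T=\{j:x_jx_j^*\ge0\}$ and $\varphi=1-|T|/D$. From $\langle x,x^*\rangle\le1-2\varphi+\Delta$ we get $\varphi\le1/4$. The loop $u=x-x^*$ satisfies $2|\hat u_K|^2\ge\langle u,x^*\rangle^2\ge1/64$. Also $u_j^2=(|x_j|-1)^2$ on $T$, and $u_j^2\le2(|x_j|-1)^2+8$ off $T$. Lemma~\ref{lem:szego} with $w=2^{18}$ gives $2^{18}\Delta^2+2\ge2^{-7}\cdot2^9$, which is the claim.

Since $2K<D$, the terms containing $a$ cancel in \eqref{eq:energy}, so $\mathcal E\ge M\beta\Delta^2$. On $\mathcal B$ we have $\|x\|^2\le2+2\Delta^2\le2^{19}\Delta^2$, and hence
\[
\mathcal E\ge M\beta\big(2^{-18}+2^{-20}\|x\|^2\big)\qquad\text{on }\mathcal B .
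\]
Now let $u$ have density proportional to $e^{-M\beta\|u\|^2/2}$. Then $\E u_j^2=N/(M\beta)\le\rho/M$, so $\E\,\mathcal E(x^*+u)\le C\beta$ for $M\ge1$. Here and below $C$ depends only on $a$ and $\rho$. For large $M$, the set $\{\mathcal E\le4C\beta,\ \langle x,x^*\rangle\ge7/8\}$ has probability at least $1/2$ under the law of $x^*+u$. Its volume is therefore at least $\frac12(2\pi/(M\beta))^{N/2}$. It follows that
\[
\pi_{N,D}(\mathcal B)\le e^{C\beta-2^{-18}M\beta}\,\pi_{N,D}\big(\langle x,x^*\rangle\ge7/8\big).
\]
Take a smooth function $g$ of $\langle x,x^*\rangle$ that rises from $0$ to $1$ across $\mathcal B$. Then $\Gamma(g)\le C\mathbf 1_{\mathcal B}$, and $\pi_{N,D}(g=0)\ge1/2$ by symmetry. Lemma~\ref{lem:test} gives the result.
\end{proof}

\subsection{Spurious symmetry breaking}

The preceding examples use a commensurate grid, and their traps may carry very little equilibrium mass. The next example has neither feature. Let $d=2n$, write $q=(y,z)\in\mathbb R^n\times\mathbb R^n$, and define
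\begin{equation}\label{eq:V}
V(y,z)=\frac a2\big(|y|^2+|z|^2\big)-\frac1h\log\Big(1+e^{2n-\kappa|y|^2/2}+e^{2n-\kappa|z|^2/2}\Big).
\end{equation}
The logarithm and its Hessian are bounded, so (i) and (ii) hold. The potential has positive radial derivative away from the origin, which is thus its only critical point. We consider the observable $O(y,z)=|z|^2-|y|^2$ and its estimator
\[
m(\xi)=\frac1D\sum_{j=0}^{D-1}O(x_j).
\]
By the symmetry $y\leftrightarrow z$, both the quantum thermal average of $O$ and the mean of $m$ are zero.

\begin{theorem}\label{thm:phase}
Let $a,h,p>0$ and $0<\delta<1/2$. There are $n\in\mathbb N$ and $\kappa,m_0,C>0$ such that the following statements hold for the potential \eqref{eq:V}, whenever $\beta=hD\ge C$, $N$ is odd, and $\delta\le N/D\le1-\delta$.
\begin{enumerate}
\item[(a)] $\pi_{N,D}(m\ge m_0)=\pi_{N,D}(m\le-m_0)\ge\frac12-C\beta^{-p}$.
\item[(b)] $\max\{\lambda_1^*,\lambda_2^*\}\le C\beta^{-p}$.
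\item[(c)] For every $t>0$, the stationary solution of \eqref{eq:under} satisfies
\[
\P\bigg(\Big|\frac1t\int_0^tm(\xi(t'))\,\d t'\Big|\ge\frac{m_0}2\bigg)\ge1-C(1+t)\beta^{-p}.
\]
\end{enumerate}
\end{theorem}

The proof uses spins $s\in\{-1,0,1\}^{\mathbb Z_D}$ that are hidden in the potential. Let $S_\pm=S_\pm(s)=\{j:s_j=\pm1\}$, write $x_j=(y_j,z_j)$, and let $\gamma$ be the Gaussian measure obtained by setting $V^a=0$ in \eqref{eq:energy}. Since $\beta_D=h$, the measure $\pi_{N,D}$ is the $\xi$-marginal of
\begin{equation}\label{eq:joint}
\P(s,\d\xi)\propto\prod_{j\in S_+}e^{2n-\kappa|y_j|^2/2}\prod_{j\in S_-}e^{2n-\kappa|z_j|^2/2}\;\gamma(\d\xi).
\end{equation}
Under $\gamma$, the $2n$ components of $(x_j)_{j\in\mathbb Z_D}$ are independent, each with covariance matrix
\begin{equation}\label{eq:G}
G_{jl}=G_{j-l}=\frac1D\sum_{|k|\le K}\phi\Big(\frac{2\pi k}D\Big)e^{2\pi ik(j-l)/D},\qquad\phi(\vartheta)=\frac h{\vartheta^2+ah^2}.
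\end{equation}
We always take $\kappa\le ah/2$, so that $\kappa\|G\|\le1/2$. Let $G_{AB}$ denote the submatrix with rows in $A$ and columns in $B$. Integrating out $\xi$ gives
\begin{equation}\label{eq:spin}
\P(s)\propto\exp\Big(2n\sum_j|s_j|-\frac n2F(S_+)-\frac n2F(S_-)\Big),\qquad F(S)=\log\det(\Id+\kappa G_{SS}).
\end{equation}
The idea is that, to second order in $\kappa$, \eqref{eq:spin} is a ferromagnet with couplings proportional to $n\kappa^2G_{j-l}^2$. The symbol of $G$ jumps at $|k|=K$, so these couplings decay only like $|j-l|^{-2}$. The next two lemmas make this idea rigorous without truncating an expansion. An \emph{arc} is a set of consecutive sites of $\mathbb Z_D$.

\begin{definition}\label{def:pattern}
Fix an integer $L_0\ge10$. A \emph{dipole} is an ordered pair $(I,J)$ of arcs of the same length $L$, of one of two kinds:
\begin{itemize}
\item $L=1$, and the two sites are adjacent;
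\item $L_0\le L\le D/10$, and $L\le\mathrm{dist}(I,J)\le3L$.
\end{itemize}
A \emph{pattern} $\mathcal P$ consists of a set of dipoles whose rectangles $I\times J$ are pairwise disjoint, and a set of marked sites. Its size $|\mathcal P|$ is the number of dipoles plus the number of marked sites. A configuration $s$ \emph{realizes} $\mathcal P$ if it vanishes at the marked sites and, for each dipole, equals $+1$ on at least $4/5$ of $I$ and $-1$ on at least $4/5$ of $J$.
\end{definition}

\begin{lemma}\label{lem:peierls}
There are $L_0$, $\kappa$ and $c_0>0$, depending only on $a,h,\delta$, such that $\P(s\text{ realizes }\mathcal P)\le e^{-c_0n|\mathcal P|}$ for every pattern $\mathcal P$, every $n$, and all odd $N$ with $\delta\le N/D\le1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:cover}
For every $L_0$ and $p'\ge3$ there is $\eps>0$ with the following property. For every $D$ there is a family $\mathcal F$ of patterns with $\sum_{\mathcal P\in\mathcal F}\eps^{|\mathcal P|}\le D^{-p'}$, such that every $s$ with $\max\{|S_+|,|S_-|\}<0.9D$ realizes a member of $\mathcal F$.
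\end{lemma}

These lemmas are proved in Appendices~\ref{app:peierls} and~\ref{app:cover}.

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We first order the spins and then transfer the order to the loop.

\medskip\noindent\textbf{1. Long-range order of the spins}\\[3pt]
Take $L_0,\kappa,c_0$ from Lemma~\ref{lem:peierls}, and $\eps$ from Lemma~\ref{lem:cover} with $p'=\max\{3,2p\}$. Fix $n$ with $e^{-c_0n}\le\eps$. A union bound gives
\begin{equation}\label{eq:LRO}
\P\big(\max\{|S_+|,|S_-|\}<0.9D\big)\le D^{-2p}.
\end{equation}
In the rest of this proof, constants may also depend on $p$ and $n$.

\medskip\noindent\textbf{2. Splitting of the estimator}\\[3pt]
For $S\subset\mathbb Z_D$, let $\Pi_S$ be the coordinate projection, and put
\begin{equation}\label{eq:GS}
G^{(S)}=G(\Id+\kappa\Pi_SG)^{-1}=(\Id+\kappa G\Pi_S)^{-1}G=G-\kappa G\Pi_S(\Id+\kappa\Pi_SG\Pi_S)^{-1}\Pi_SG .
\end{equation}
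Then $0\preccurlyeq G^{(S)}\preccurlyeq G$. By \eqref{eq:joint}, given $s$, the components of $y$ and $z$ are independent centered Gaussian vectors with covariances $G^{(S_+)}$ and $G^{(S_-)}$, respectively. The last expression in \eqref{eq:GS} shows that
\[
\tfrac23\kappa|S|\,(G^2)_{00}\le\Tr\big(G-G^{(S)}\big)\le\kappa|S|\,(G^2)_{00},
\]
and \eqref{eq:G} gives $(G^2)_{00}\ge\delta\phi(\pi)^2$. If $|S_+|\ge0.9D$, then $|S_-|\le0.1D$, and so
\[
\E[m\mid s]=\frac nD\big(\Tr\,G^{(S_-)}-\Tr\,G^{(S_+)}\big)\ge\frac12n\kappa\delta\phi(\pi)^2=:2m_0 .
\]
Likewise $\E[m\mid s]\le-2m_0$ if $|S_-|\ge0.9D$. Given $s$, the variable $m$ is a linear combination of $2nD$ independent $\chi^2_1$ variables, with coefficients of modulus at most $\|G\|/D$. By Bernstein's inequality, it deviates from its conditional mean by $m_0$ or more with probability at most $2e^{-cD}$. With \eqref{eq:LRO} we obtain
\begin{equation}\label{eq:middle}
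\pi_{N,D}(|m|<m_0)\le C\beta^{-2p}.
\end{equation}
Statement (a) follows by symmetry.

\medskip\noindent\textbf{3. Consequences for the dynamics}\\[3pt]
Let $g=\psi(m)$, where $\psi$ is smooth, equals $0$ below $-m_0$ and $1$ above $m_0$, and is strictly increasing in between. Since $2K<D$, we have $m=\beta^{-1}\sum_kO(\xi_k)$, and therefore
\[
\Gamma(g)\le C\beta^{-2}|\xi|^2\,\mathbf 1_{\{|m|<m_0\}}.
\]
Also $\E|\xi|^4\le C\beta^2$, because $|\xi|^2=h\sum_j|x_j|^2$ and $G^{(S)}\preccurlyeq G$. The Cauchy--Schwarz inequality and \eqref{eq:middle} give $\int(\Gamma(g)+\sqrt{\Gamma(g)})\,\d\pi_{N,D}\le C\beta^{-p}$. By (a), $\Var(g)\ge1/5$ for large $\beta$, so Lemma~\ref{lem:test} proves (b).

For $|m|$ to fall from $m_0$ to $m_0/2$, the function $g$ must vary by at least $\min\{\psi(-m_0/2),\,1-\psi(m_0/2)\}>0$. By \eqref{eq:flux}, this happens before time $t$ with probability at most $Ct\beta^{-p}$. Together with \eqref{eq:middle} and the continuity of $m(\xi(\cdot))$, this proves (c).
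\end{proof}

\begin{remark}
The splitting is an artifact of the discretization. Under the exact loop measure, the variance of $\beta^{-1}\int_0^\beta O(x(\tau))\,\d\tau$ equals
\[
\frac1{\beta\,\Tr\,e^{-\beta\hat H}}\int_0^\beta\Tr\big[e^{-(\beta-\tau)\hat H}O(\hat q)\,e^{-\tau\hat H}O(\hat q)\big]\,\d\tau .
\]
This tends to zero as $\beta\to\infty$, because the ground state of $\hat H$ is simple, isolated, and symmetric under $y\leftrightarrow z$.
\end{remark}

\section{Conclusion}

Under the assumptions of \cite{YZ}, the worst-case temperature dependence of the Matsubara mode PIMD has exponent $2\beta M_1$, and taking $N$ to be a fixed multiple of $\beta$ does not improve it. With oversampled quadrature, the Fourier cutoff can also create a phase transition that the quantum system does not have. Three questions remain open: whether a slowdown at fixed resolution occurs for $D=N$, whether it occurs for $D=\infty$, and whether the factor $1-\nu$ in Theorem~\ref{thm:exp} is optimal for a given $\nu$.

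\appendix

\section{Probability of a pattern}\label{app:peierls}

\begin{proof}[Proof of Lemma~\ref{lem:peierls}]
In this proof $c,C>0$ depend only on $a,h,\delta$.

\medskip\noindent\textbf{1. Slow decay of the covariance}\\[3pt]
On $[-\pi,\pi]$, the symbol in \eqref{eq:G} is the sum of two terms: the constant $\phi(2\pi K/D)$ restricted to the band, and $\Phi=(\phi-\phi(2\pi K/D))_+$. The periodic function $\Phi$ is Lipschitz, and its derivative has total variation at most $C$. So the second differences of $k\mapsto\Phi(2\pi k/D)$ have $\ell^1$ norm at most $C/D$. Summing by parts twice gives
\[
G_r=\phi\Big(\frac{2\pi K}D\Big)\frac{\sin(\pi Nr/D)}{D\sin(\pi r/D)}+O(r^{-2}),\qquad1\le r\le D/2 .
\]
We have $\sin^2t+\sin^2(t+\pi N/D)\ge1-\cos\pi\delta$ for all $t$. Hence there is $L_0\ge10$ such that
\begin{equation}\label{eq:decay}
|G_r|\le\frac Cr\quad(1\le r\le D/2),\qquad G_r^2+G_{r+1}^2\ge\frac c{r^2}\quad(L_0\le r\le D/2-1).
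\end{equation}
Since $\phi$ decreases in $|\vartheta|$, the kernel $G$ is a nonnegative combination of Dirichlet kernels of degrees at most $K$. Each is nonnegative at $r=1$. Keeping only the one of degree $K$ gives $G_1\ge\phi(\pi)\sin(\pi\delta)/\pi$.

\medskip\noindent\textbf{2. Interaction across a dipole}\\[3pt]
Let $(I,J)$ be a dipole of length $L$, and let $A\subset I$ and $B\subset J$ each have at least $3L/5$ sites. We claim that, for small $\kappa$,
\begin{equation}\label{eq:dipole}
\big\|G^{(T)}_{AB}\big\|_{\HS}^2\ge c_1\qquad\text{for every }T\subset\mathbb Z_D,
\end{equation}
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm and $c_1=c_1(a,h,\delta)>0$.

First take $T=\emptyset$. If $L=1$, then $\|G_{AB}\|_{\HS}=G_1\ge c$. If $L\ge L_0$, then $B$ contains at least $\lfloor L/2\rfloor-2L/5\ge L/20$ disjoint pairs of adjacent sites. All distances between $I$ and $J$ lie in $[L,5L]$, so \eqref{eq:decay} gives $\|G_{AB}\|_{\HS}\ge c$ again.

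For general $T$, let $\chi$ be the diagonal matrix with entries $(1-\mathrm{dist}(j,I)/L)_+$. It has at most $3L$ nonzero entries, so by \eqref{eq:decay}
\[
\|[\chi,G]\|_{\HS}^2\le CL\sum_{r\ge1}\frac{\min\{1,r^2/L^2\}}{r^2}\le C .
\]
Since $\chi$ commutes with $\Pi_T$, the first two expressions in \eqref{eq:GS} give
\[
[\chi,G^{(T)}]=(\Id+\kappa G\Pi_T)^{-1}\,[\chi,G]\,(\Id+\kappa\Pi_TG)^{-1}.
\]
Each inverse is within $C\kappa$ of the identity in operator norm. Thus $\|[\chi,G^{(T)}-G]\|_{\HS}\le C\kappa$. As $\chi=1$ on $I$ and $\chi=0$ on $J$, we conclude that $\|(G^{(T)}-G)_{AB}\|_{\HS}\le C\kappa$. We fix $\kappa$ so small that \eqref{eq:dipole} follows.

\medskip\noindent\textbf{3. Strict submodularity}\\[3pt]
For $S,S'\subset\mathbb Z_D$, put $T=S\cap S'$, $X=S\setminus S'$ and $Y=S'\setminus S$. Let $Q=\Id+\kappa G^{(T)}$. Taking the Schur complement of the block $T$ gives $F(T\cup U)=F(T)+\log\det Q_{UU}$ for every $U$ disjoint from $T$. With $Z=Q_{XX}^{-1/2}Q_{XY}Q_{YY}^{-1/2}$, we obtain
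\begin{equation}\label{eq:submod}
\begin{aligned}
F(S)+F(S')-F(S\cup S')-F(S\cap S')&=-\log\det(\Id-ZZ^{\mathsf T})\\
&\ge\|Z\|_{\HS}^2\ge\frac{\kappa^2}4\big\|G^{(T)}_{XY}\big\|_{\HS}^2 .
\end{aligned}
\end{equation}
The last step uses $\Id\preccurlyeq Q\preccurlyeq2\,\Id$.

\medskip\noindent\textbf{4. Application of the four functions theorem}\\[3pt]
Suppose that $\mathcal P$ has $k$ dipoles and $l$ marked sites. Let $\mathcal C$ be the set of configurations that satisfy the conditions on the dipoles. Take $s\in\mathcal C$ and $s'\in-\mathcal C$, and apply \eqref{eq:submod} to $S=S_+(s)$ and $S'=S_+(s')$. For each dipole $(I,J)$, the set $X$ contains at least $3/5$ of $I$, and $Y$ contains at least $3/5$ of $J$. The rectangles $I\times J$ are disjoint, so by \eqref{eq:dipole} the right side of \eqref{eq:submod} is at least $c_1\kappa^2k/4$. For the pair $S_-(s),S_-(s')$ we use only that it is nonnegative.

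Let $s\vee s'$ and $s\wedge s'$ be the sitewise maximum and minimum. Their sets $S_+$ are the union and the intersection of $S_+(s)$ and $S_+(s')$, and the same holds for $S_-$ in the reverse order. The total of $\sum_j|s_j|$ over the two configurations is unchanged. Hence \eqref{eq:spin} gives
\[
\P(s)\,\P(s')\le e^{-c_1\kappa^2nk/8}\,\P(s\vee s')\,\P(s\wedge s'),\qquad s\in\mathcal C,\ s'\in-\mathcal C .
\]
The four functions theorem \cite{AD} states that if nonnegative functions on a finite distributive lattice satisfy $f_1(s)f_2(s')\le f_3(s\vee s')f_4(s\wedge s')$ for all $s,s'$, then $\sum f_1\sum f_2\le\sum f_3\sum f_4$. We apply it with $f_1=\P\mathbf 1_{\mathcal C}$, $f_2=\P\mathbf 1_{-\mathcal C}$, $f_3=e^{-c_1\kappa^2nk/8}\P$ and $f_4=\P$. Since $\P(-\mathcal C)=\P(\mathcal C)$, we obtain $\P(\mathcal C)\le e^{-c_1\kappa^2nk/16}$.

Finally, changing the $l$ marked spins from $0$ to $+1$ is injective. By the Schur complement formula it increases $F(S_+)$ by at most $l\log2$, so it multiplies the weight \eqref{eq:spin} by at least $e^{nl}$. The marked spins therefore all vanish with probability at most $e^{-nl}$. The probability of realizing $\mathcal P$ is at most the geometric mean of the two bounds. This proves the lemma with $c_0=\min\{c_1\kappa^2/32,1/2\}$.
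\end{proof}

\section{Multiscale construction of the patterns}\label{app:cover}

We follow the dichotomy of \cite[Lemma 2]{DGT}: a bad block contains either two bad sub-blocks or a single interface far from its ends. In place of the independence used there, we keep track of patterns.

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $\alpha(\ell)=\frac1{10}-\frac1{10+\log\ell}$, which increases from $\alpha(1)=0$ to $1/10$. Given $s$, call an arc of length $\ell$ \emph{pure with sign} $\pm$ if at most $\alpha(\ell)\ell$ of its spins differ from $\pm1$. Call it \emph{mixed} if it is pure with neither sign.

For every interval $U\subset\{0,\dots,D-1\}$ we construct, by induction on its length $\ell$, a family $\mathcal F(U)$ of patterns supported in $U$ such that
\begin{equation}\label{eq:induction}
\sum_{\mathcal P\in\mathcal F(U)}\eps^{|\mathcal P|}\le\ell^{-p'},\qquad\text{and $s$ realizes a member of $\mathcal F(U)$ whenever $U$ is mixed.}
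\end{equation}
The lemma follows from the case $\ell=D$. Let $\ell_0$, depending only on $L_0$, be large enough for the inequalities below, and put $\eps=\min\{\frac13\ell_0^{-p'-1},e^{-10p'}\}$.

\medskip\noindent\textbf{1. Short intervals}\\[3pt]
Let $\ell\le\ell_0$. A mixed interval contains a zero spin or two adjacent opposite spins. There are at most $3\ell_0$ corresponding patterns of size one, and $3\ell_0\eps\le\ell^{-p'}$.

\medskip\noindent\textbf{2. Two mixed blocks}\\[3pt]
Let $\ell>\ell_0$. Cut $U$ into consecutive \emph{pieces} with lengths in $[\ell^{2/3},2\ell^{2/3}]$. A \emph{block} is a piece or the union of two adjacent pieces. There are at most $2\ell^{1/3}$ blocks, each of length at most $4\ell^{2/3}<\ell$.

The union of two adjacent pure pieces with opposite signs is mixed, since each sign occupies at least $3/10$ of it. If all pieces are pure with the same sign, then $U$ is pure. So a mixed $U$ contains a mixed block.

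For each pair of disjoint blocks $U',U''$, put into $\mathcal F(U)$ all unions of a member of $\mathcal F(U')$ and a member of $\mathcal F(U'')$. These patterns cover the case of two disjoint mixed blocks. Since $p'\ge3$, they contribute at most
\[
4\ell^{2/3}\,\ell^{-4p'/3}\le\tfrac12\ell^{-p'}
\]
to the sum in \eqref{eq:induction}.

\medskip\noindent\textbf{3. A single interface}\\[3pt]
Suppose that $U$ is mixed but has no two disjoint mixed blocks, and let $U'$ be a mixed block. All pieces to the left of $U'$ are then pure with a common sign, and so are all pieces to its right. Since $\alpha(\ell)-\alpha(2\ell^{2/3})\sim1/(2\log\ell)$, for $\ell>\ell_0$ we have
\[
\alpha(2\ell^{2/3})\,\ell+4\ell^{2/3}+\ell^{0.9}\le\alpha(\ell)\,\ell .
\]
Thus $U$ would be pure if the two signs agreed, or if one side had at most $\ell^{0.9}$ sites. The two sides therefore have opposite signs, and each has more than $\ell^{0.9}$ sites.

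Let $L$ be a power of two in $[\ell^{0.7},\ell^{0.8}]$. For $\ell>\ell_0$ we have
\[
\max\{L_0,4\ell^{2/3}\}\le L,\qquad2L\le\ell^{0.9},\qquad10L\le\ell\le D .
\]
On each side of $U'$, take the $L$ sites whose distance from $U'$ lies in $[L,2L)$. The distance between these two arcs is between $2L$ and $3L$. Each arc is covered by pure pieces of total length at most $L+4\ell^{2/3}\le2L$, so at most $L/5$ of its spins differ from the sign of its side. With the positive side listed first, the two arcs form a dipole that $s$ realizes.

There are at least $\frac1{10}\log\ell$ values of $L$. The resulting rectangles are disjoint from each other and from $U'\times U'$. So we may add all these dipoles to any member of $\mathcal F(U')$ and obtain a pattern. We put these patterns into $\mathcal F(U)$, for both orientations and for every block $U'$ with more than $\ell^{0.9}$ sites on each side. They cover the present case, and they contribute at most
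\[
4\ell^{1/3}\,\ell^{-2p'/3}\,\eps^{(\log\ell)/10}\le4\ell^{-5/3}\,\ell^{-p'}\le\tfrac12\ell^{-p'}
\]
to the sum. This proves \eqref{eq:induction}.
\end{proof}

\end{document}
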